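\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Zero--One Principle for Conjunctions\\ of Conditional Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two central theorems of Gilio and Sanfilippo on the conjunction of $n$ conditional events. The first states that, for logically independent events, the coherent previsions of a conjunction, of a further conditional event, and of their conjunction are described by the Fr\'echet-Hoeffding bounds. The second states that a p-consistent family p-entails a conditional event if and only if, for every coherent assessment, the conjunction of the premises is at most the conclusion or, equivalently, is unchanged when the conclusion is conjoined to it. Both rest on one principle, proved by a single induction: a multilinear inequality which holds for all coherent zero--one assessments on some conditional events also holds when its monomials are replaced by the corresponding conjunctions, or by their coherent previsions. The proofs use only the betting definition of coherence, and conditioning events may have probability zero.
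\end{abstract}

\noindent\textbf{Keywords:} Conditional events, Coherence, Conjunction, Fr\'echet-Hoeffding bounds, p-entailment.

\section{Introduction}

How to combine conditionals by logical operations is an old question of probability logic (see, e.g., \cite{adams75,defi36,McGe89}). In Adams' theory \cite{adams75} they are combined by quasi conjunction, which yields another conditional. McGee \cite{McGe89} and Kaufmann \cite{Kauf09} allow a conjunction to take values between $0$ and $1$. Gilio and Sanfilippo developed this second approach under coherence, where conditioning events of probability zero are admitted, first for two conditional events \cite{GiSa14} and then for $n$ of them \cite{GiSa19}.

Two theorems are central in \cite{GiSa19}. Let $\C_n$ be the conjunction of $E_1|H_1,\ldots,E_n|H_n$. Theorem~10 of that paper shows that, under logical independence, the coherent assessments on $\{\C_n,E_{n+1}|H_{n+1},\C_{n+1}\}$ form the Fr\'echet-Hoeffding tetrahedron. Theorem~18 shows that p-entailment of $E_{n+1}|H_{n+1}$ from $n$ p-consistent premises is equivalent to $\C_{n+1}=\C_n$, and also to $\C_n\le E_{n+1}|H_{n+1}$. The first is proved by an iterative analysis of convex hulls, which starts from the two-event theorem of \cite{GiSa14}. The proof of the second uses the first, a monotonicity theorem, and a further case analysis. It also uses the characterization of p-entailment by quasi conjunction \cite[Theorem~6]{GiSa13}, which in turn relies on an algorithm for checking coherence.

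The characterization of p-entailment has since been quoted and extended (see, e.g., \cite{GOPS23,GiSa21}). In \cite{GiSa20} the coherent assessments on all the conjunctions of a family are determined, under logical independence, by means of conditional constituents. In \cite{FGGS22}, starting from a conditional probability on a finite algebra, compound conditionals are shown to form a Boolean algebra. The lattice order of Boolean algebras of conditionals, and its relation with nonmonotonic reasoning, are studied in \cite{FGGS23}.

In this paper we prove both theorems directly from the definitions. We show that, to establish a linear inequality among conjunctions, it suffices to check it on the coherent assessments with values in $\{0,1\}$. The Fr\'echet-Hoeffding bounds are then the familiar inequalities among zeros and ones, and p-entailment gives $\C_{n+1}=\C_n$ at once. The two converse directions are obtained by writing down a coherent assessment. We need no quasi conjunction, no criterion or algorithm for coherence, no extension theorem, no algebra of conditionals, and no separate treatment of two events.

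Several ingredients come from earlier work. For unconditional events, checking a linear inequality on zeros and ones is the classical method of indicators, often associated with R\'enyi (see \cite{GaSi96}). The substitution in our induction is a polynomial form of the \emph{reduct} of \cite{FGGS22}, and the closing step of the induction is the argument of \cite[Theorem~6]{GiSa19}. Our completion of a zero--one assessment by truth values is akin to the result in \cite[Section~7]{GiSa20} that the possible values of the vector of conjunctions are themselves coherent assessments. The role of the assessment $(1,\ldots,1,0)$ in p-entailment is known from \cite[Theorem~6]{GiSa13}, and the worlds used in our converse are of the kind used in the consistency tests of \cite{adams75,GoPe91}. Our contribution is the zero--one principle for conditional events and the proofs based on it. No result of the cited papers is assumed.

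The paper is organized as follows. Section~\ref{S:PRE} contains the definitions. In Section~\ref{S:01} we prove the zero--one principle. In Sections~\ref{S:TET} and~\ref{S:ENT} we prove Theorems~10 and~18 of \cite{GiSa19}, respectively; these two sections are independent of each other. Section~\ref{S:CON} is a summary. Appendix~\ref{S:APP} contains the proof of a supplementary result on the family of all conjunctions.

\section{Some Preliminaries}\label{S:PRE}

We deal with finitely many events, regarded as subsets of the finite set $\Omega$ of the possible worlds which they generate. An event and its indicator are denoted by the same symbol, and $\no E$ is the negation of $E$. Events are \emph{logically independent} if every combination of their truth values occurs in some world. For $H\neq\emptyset$, the conditional event $E|H$ is \emph{true} on $EH$, \emph{false} on $\no EH$, and \emph{void} on $\no H$.

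\subsection{Coherent assessments}

A conditional random quantity $X|K$, with $K\ne\emptyset$ and assessed prevision $\mu$, is identified with $XK+\mu\no K$. Given previsions $\mu_k$ for finitely many quantities $X_k|K_k$, a \emph{bet} consists of a nonempty set $L$ of indices and of real stakes $s_k$, $k\in L$, some of which may be zero. Its \emph{gain} is
\[
G=\sum_{k\in L}s_kK_k(X_k-\mu_k)=\sum_{k\in L}s_k\,(X_k|K_k-\mu_k).
\]

\begin{definition}\label{D:COH}
The assessment $(\mu_k)$ is \emph{coherent} if, for every bet, $\min G\le0\le\max G$, where the minimum and the maximum are taken over the worlds in $\bigvee_{k\in L}K_k$.
\end{definition}

Probability assessments on conditional events are the case in which the $X_k$ are indicators. The assessment on the empty family is coherent.

\subsection{Conjunction of conditional events}

Let $E_i|H_i$, $i\in J$, be a finite family of conditional events. For $S\subseteq J$ and $\omega\in\Omega$ we set
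\[
\F_S=\{E_i|H_i: i\in S\},\qquad \HH_S=\bigvee_{i\in S}H_i,\qquad V(\omega)=\{i\in J: E_i|H_i \text{ is void at }\omega\}.
\]
The following is Definition~5 of \cite{GiSa19}.

\begin{definition}\label{D:CONJ}
Let $x=(x_S)_{S\subseteq J}$ be a vector of real numbers with $x_\emptyset=1$. The \emph{conjunction} of $\F_S$ is
\begin{equation}\label{E:CONJ}
\C_S(\omega)=
\begin{cases}
0,&\text{if some member of $\F_S$ is false at $\omega$},\\
x_{S\cap V(\omega)},&\text{otherwise}.
\end{cases}
\end{equation}
\end{definition}

Thus $\C_\emptyset=1$. For $S\ne\emptyset$ we have $\C_S=x_S$ outside $\HH_S$, and $\C_S$ is regarded as a conditional random quantity with conditioning event $\HH_S$ and prevision $x_S$. We say that \emph{$x$ is coherent} if it is a coherent assessment on $\{\C_S:\emptyset\ne S\subseteq J\}$. We write $x_i$ for $x_{\{i\}}$ and $\C_n$ for $\C_{\{1,\ldots,n\}}$. Note that $\C_{\{i\}}=E_i|H_i$.

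\begin{remark}\label{R:CONV}
A conjunction depends on the previsions of its subconjunctions, and these must be specified coherently \cite[Remark~5]{GiSa19}. Accordingly, an assessment on a family such as $\{\C_n,E_{n+1}|H_{n+1},\C_{n+1}\}$ is called coherent when it is part of a coherent $x$. An equality or inequality between conjunctions means that the relation holds at every world, for every coherent $x$.
\end{remark}

\section{A Zero--One Principle}\label{S:01}

Let $t_i$, $i\in J$, be variables, and set $t_T=\prod_{i\in T}t_i$, with $t_\emptyset=1$. With a real multilinear polynomial $f=\sum_{T\subseteq S}a_Tt_T$ we associate the random quantity and the number
\[
f[\C]=\sum_{T\subseteq S}a_T\,\C_T,\qquad f[x]=\sum_{T\subseteq S}a_T\,x_T .
\]
The next result holds whatever the logical relations among the events.

\begin{theorem}\label{T:01}
Let $S\subseteq J$ and let $f$ be a multilinear polynomial in $t_i$, $i\in S$. Assume that $f(v)\ge0$ for every $v\in\{0,1\}^S$ which is a coherent probability assessment on $\F_S$. Then, for every coherent $x$, we have $f[x]\ge0$, and $f[\C]\ge0$ at every world.
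\end{theorem}

\begin{proof}
We fix a coherent $x$ and use induction on $|S|$. If $S=\emptyset$, then $f$ is a nonnegative constant. Let $S\ne\emptyset$ and $\omega\in\HH_S$, so that $R=S\cap V(\omega)$ is a proper subset of $S$. In $f$, replace each $t_i$ with $i\in S\setminus R$ by the truth value $E_i(\omega)$, and call $g$ the resulting polynomial in $t_i$, $i\in R$. A monomial $t_T$ becomes $0$ if some member of $\F_T$ is false at $\omega$, and becomes $t_{T\cap V(\omega)}$ otherwise. Hence, by \eqref{E:CONJ},
\[
f[\C](\omega)=g[x].
\]

Let $u\in\{0,1\}^R$ be coherent on $\F_R$, and extend it to $v\in\{0,1\}^S$ by $v_i=E_i(\omega)$ for $i\in S\setminus R$. Then $v$ is coherent. Indeed, a bet on $\F_T$ with $T\subseteq R$ involves only $u$; for any other $T\subseteq S$ we have $\omega\in\HH_T$, and every term $H_i(E_i-v_i)$ of the gain vanishes at $\omega$. Thus $g(u)=f(v)\ge0$, and the inductive hypothesis gives $g[x]\ge0$. We have shown that $f[\C]\ge0$ on $\HH_S$.

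Finally, $f[\C]-f[x]=\sum_{\emptyset\ne T\subseteq S}a_T(\C_T-x_T)$ is the gain of a bet whose conditioning events have disjunction $\HH_S$. By coherence it is $\le0$ at some world of $\HH_S$, so that $f[x]\ge0$. Outside $\HH_S$ we have $f[\C]=f[x]\ge0$.
\end{proof}

In particular, the theorem applies to every $f$ which is nonnegative on the whole cube $\{0,1\}^S$. This gives the monotonicity property and the Fr\'echet-Hoeffding bounds \cite[Theorems~7 and~13]{GiSa19}.

\begin{corollary}\label{C:MON}
For every coherent $x$ and all $T\subseteq S\subseteq J$, with $S\neq\emptyset$,
\[
0\le\C_S\le\C_T\le1,\qquad
\max\Big\{\sum_{i\in S}x_i-|S|+1,\,0\Big\}\le x_S\le\min_{i\in S}x_i .
\]
\end{corollary}

\begin{proof}
On $\{0,1\}^S$ we have $0\le t_S\le t_T\le1$ and $t_S\ge\sum_{i\in S}t_i-|S|+1$. Apply Theorem~\ref{T:01}.
\end{proof}

\section{Coherent Assessments on $\{\C_n,E_{n+1}|H_{n+1},\C_{n+1}\}$}\label{S:TET}

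We first describe a simple way of constructing coherent assessments.

\begin{lemma}\label{L:MIX}
Let $\lambda$ be a probability distribution on a set $W$ of worlds at which all the $H_i$, $i\in J$, are true. Then the vector $x_S=\sum_{\omega\in W}\lambda_\omega\prod_{i\in S}E_i(\omega)$, $S\subseteq J$, is coherent.
\end{lemma}

\begin{proof}
On $W$ we have $\C_S=\prod_{i\in S}E_i$, so every gain has mean $0$ under $\lambda$. Hence it takes a value $\le0$ and a value $\ge0$ on $W$, which is contained in every conditioning event.
\end{proof}

The next result is Theorem~10 of \cite{GiSa19}. Here $J=\{1,\ldots,n+1\}$, with $n\ge1$, and $\mu_n$, $\mu_{n+1}$ denote the previsions of $\C_n$, $\C_{n+1}$.

\begin{theorem}\label{T:TET}
Let $E_1,\ldots,E_{n+1},H_1,\ldots,H_{n+1}$ be logically independent, and let $\I$ be the convex hull of
\[
Q_1=(1,1,1),\quad Q_2=(1,0,0),\quad Q_3=(0,1,0),\quad Q_4=(0,0,0).
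\]
An assessment $\M=(\mu_n,x_{n+1},\mu_{n+1})$ on $\{\C_n,E_{n+1}|H_{n+1},\C_{n+1}\}$ is coherent if and only if $\M\in\I$, that is, if and only if
\begin{equation}\label{E:FH}
(\mu_n,x_{n+1})\in[0,1]^2,\qquad \max\{\mu_n+x_{n+1}-1,0\}\le\mu_{n+1}\le\min\{\mu_n,x_{n+1}\}.
\end{equation}
\end{theorem}

\begin{proof}
The unique numbers with $\M=\sum_h\lambda_hQ_h$ and $\sum_h\lambda_h=1$ are
\[
\lambda_1=\mu_{n+1},\quad\lambda_2=\mu_n-\mu_{n+1},\quad\lambda_3=x_{n+1}-\mu_{n+1},\quad\lambda_4=1-\mu_n-x_{n+1}+\mu_{n+1}.
\]
Both $\M\in\I$ and \eqref{E:FH} are equivalent to the nonnegativity of these four numbers.

$(\Rightarrow)$ Let $\M$ be part of a coherent $x$, and set $a=t_1\cdots t_n$, $b=t_{n+1}$. The $\lambda_h$ are the values $f[x]$ for $f=ab,\ a(1-b),\ (1-a)b,\ (1-a)(1-b)$. These polynomials are nonnegative on $\{0,1\}^J$, so $\lambda_h\ge0$ by Theorem~\ref{T:01}.

$(\Leftarrow)$ By logical independence there are four worlds at which all the $H_i$ and $E_2,\ldots,E_n$ are true, while $(E_1,E_{n+1})$ equals $(1,1),(1,0),(0,1),(0,0)$, respectively. At these worlds the vector $(\C_n,E_{n+1}|H_{n+1},\C_{n+1})$ equals $Q_1,\ldots,Q_4$. With the weights $\lambda_h$, Lemma~\ref{L:MIX} gives a coherent $x$ of which $\M$ is part.
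\end{proof}

\begin{remark}
The implication $(\Rightarrow)$ does not use logical independence. In $(\Leftarrow)$, the values at the four worlds do not depend on $x$. Hence, for $\M\in\I$, every bet on the three quantities satisfies the condition of Definition~\ref{D:COH}, whatever values are given to the other $x_S$.
\end{remark}

The same argument determines the coherent assessments on the family of all conjunctions. Under logical independence these were characterized in \cite[Section~6]{GiSa20}.

\begin{theorem}\label{T:ALL}
Assume that every combination of truth values of the $E_i$, $i\in J$, occurs at some world where all the $H_i$ are true. Then $x$ is coherent if and only if
\begin{equation}\label{E:ALL}
\sum_{T:\,A\subseteq T\subseteq J}(-1)^{|T\setminus A|}\,x_T\ge0\qquad\text{for every }A\subseteq J.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{S:APP}.
\end{proof}

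\begin{remark}
The hypothesis holds if all the $E_i,H_i$ are logically independent. It also holds if every $H_i$ equals $H$, with $H$ and the $E_i$ logically independent. For $J=\{1,2,3\}$, condition \eqref{E:ALL} reads
\[
\begin{aligned}
x_{123}&\ge\max\{0,\ x_{12}+x_{13}-x_1,\ x_{12}+x_{23}-x_2,\ x_{13}+x_{23}-x_3\},\\
x_{123}&\le\min\{x_{12},\ x_{13},\ x_{23},\ 1-x_1-x_2-x_3+x_{12}+x_{13}+x_{23}\}.
\end{aligned}
\]
This gives Theorems~15 and~16 of \cite{GiSa19}. The further inequalities listed there hold on $\{0,1\}^3$, so by Theorem~\ref{T:01} they follow from these.
\end{remark}

\section{Characterization of p-entailment}\label{S:ENT}

Again let $J=\{1,\ldots,n+1\}$, now with no assumption of logical independence. We call $E_1|H_1,\ldots,E_n|H_n$ the \emph{premises} and $E_{n+1}|H_{n+1}$ the \emph{conclusion}. We use Adams' notions in the form given in \cite{GiSa19}.

\begin{definition}
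The family $\F=\{E_1|H_1,\ldots,E_n|H_n\}$ is \emph{p-consistent} if the probability assessment $(1,\ldots,1)$ on it is coherent. A p-consistent family $\F$ \emph{p-entails} $E_{n+1}|H_{n+1}$ if every coherent probability assessment $(1,\ldots,1,p)$ on the premises and the conclusion has $p=1$.
\end{definition}

The next result is Theorem~18 of \cite{GiSa19}.

\begin{theorem}\label{T:ENT}
For a p-consistent family $\F=\{E_1|H_1,\ldots,E_n|H_n\}$ and a conditional event $E_{n+1}|H_{n+1}$, the following assertions are equivalent:
\begin{itemize}
\item[(i)] $\F$ p-entails $E_{n+1}|H_{n+1}$;
\item[(ii)] $\C_{n+1}=\C_n$ for every coherent $x$;
\item[(iii)] $\C_n\le E_{n+1}|H_{n+1}$ for every coherent $x$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By (i), the polynomial $f=t_1\cdots t_n(1-t_{n+1})$ vanishes at every coherent $v\in\{0,1\}^J$. Theorem~\ref{T:01}, applied to $f$ and to $-f$, gives $\C_n-\C_{n+1}=0$.

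(ii)$\Rightarrow$(iii). By Corollary~\ref{C:MON}, $\C_{n+1}\le E_{n+1}|H_{n+1}$.

(iii)$\Rightarrow$(i). Suppose that $(1,\ldots,1,p)$ is coherent, with $p\ne1$. A bet on the conclusion alone shows that $p<1$. For a nonempty $S\subseteq J$, bet on $\F_S$ with stake $1$ on each premise and stake $-1$ on the conclusion, if it belongs to $\F_S$. A premise contributes $-1$ to the gain when it is false, and $0$ otherwise. The conclusion always contributes less than $1$, and contributes $p-1<0$ when it is true. By coherence the gain is nonnegative at some world $\omega_S\in\HH_S$. Therefore, at $\omega_S$ no premise in $\F_S$ is false and, if $n+1\in S$, the conclusion is false or void.

Now set $x_T=0$ if $n+1\in T$, and $x_T=1$ otherwise. By \eqref{E:CONJ},
\[
\C_T(\omega_S)=x_T\qquad\text{for every }T\subseteq S.
\]
A bet on $\C_{T_1},\ldots,\C_{T_k}$ thus has gain $0$ at $\omega_S$, where $S=T_1\cup\cdots\cup T_k$, and this world belongs to $\HH_{T_1}\vee\cdots\vee\HH_{T_k}$. Hence $x$ is coherent. At $\omega_J$ we have $\C_n=1$ and $E_{n+1}|H_{n+1}=0$, so (iii) fails.
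\end{proof}

\begin{remark}
The words ``for every coherent $x$'' make explicit the convention of Remark~\ref{R:CONV}; a single $x$ would not suffice. Let $A,B$ be logically independent. The premises $\no A|\Omega$ and $B|A$ are p-consistent and do not p-entail $\no B|\Omega$. Their conjunction is $x_2\no A$, which is at most $\no B$ whenever $x_2=P(B|A)=0$.
\end{remark}

\section{Conclusions}\label{S:CON}

We showed that multilinear inequalities pass from the coherent zero--one assessments on a finite family of conditional events to its conjunctions and their coherent previsions. The reason is that a coherent zero--one assessment on the conditional events which are void at a world stays coherent when it is completed by the truth values of the others. This one induction gave monotonicity, the Fr\'echet-Hoeffding bounds, and the passage from p-entailment to $\C_{n+1}=\C_n$. Two explicit assessments gave the converses: the sharpness of the bounds under logical independence, and the failure of $\C_n\le E_{n+1}|H_{n+1}$ when p-consistent premises do not p-entail the conclusion.

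\appendix
\section{Appendix}\label{S:APP}

\begin{proof}[Proof of Theorem~\ref{T:ALL}]
For $A\subseteq J$ let $\delta_A=t_A\prod_{i\in J\setminus A}(1-t_i)$. The left-hand side of \eqref{E:ALL} is $\lambda_A=\delta_A[x]$. As $\delta_A\ge0$ on $\{0,1\}^J$, Theorem~\ref{T:01} shows that \eqref{E:ALL} is necessary.

Conversely, assume that every $\lambda_A$ is nonnegative. The polynomial identity $t_S=\sum_{A\supseteq S}\delta_A$ gives $x_S=\sum_{A\supseteq S}\lambda_A$. In particular, for $S=\emptyset$, the $\lambda_A$ sum to $1$. For each $A$ choose a world at which all the $H_i$ are true and $E_i$ is true exactly for $i\in A$, and give it weight $\lambda_A$. Then $x$ is the assessment of Lemma~\ref{L:MIX}, and so it is coherent.
\end{proof}

\end{document}
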